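# The Price of Pooling in Dynamic Treatment on Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Q-Ising (Nar, Li, Ročková and Toulis, 2026) decides which of $K$ bins of a network to treat from bin averages of local statistics. Its regret is bounded against the best policy that reads the same averages. We determine how much this benchmark can lose to the full-history optimum. Our lower bounds cover every policy that pools anonymous radius-$R$ neighborhoods, including message-passing networks without node identifiers, once the horizon $H$ is a large enough multiple of $R$.

Under susceptible-infected-susceptible (SIS) dynamics, for every $K\ge2$, we construct undirected networks with equal bins on which the optimal adoption rate is at least $(K+3)/(K+7)$ and no pooled policy exceeds $1/2$. This is nearly the worst possible. When the treated node is uniform in its bin, some fixed schedule earns a fraction $K/(2K-1)$ of the optimum on every SIS network. The worst-case loss per period is then $1/2-\Theta(1/K)$. Under a correctly specified dynamic Ising model with at least four bins and nonnegative interactions, the loss can be arbitrarily close to $1$. The examples have large degrees, and the Ising examples have large coefficients. In both models, the loss per period is at most $26H^2/R$ whatever the size of the network.

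## 1 Introduction

A planner who treats a network over many periods must first decide what to look at. The full state has one bit per node, so practical methods compute a local statistic at each node and average it over groups. Whatever the averages discard is unavailable to the policy, however well it is trained.

Consider a retention campaign in which thousands of customers look alike, while a few are linked through long chains to a large audience. The planner should approach a group just when one of those few has lapsed. Group averages show how many customers have lapsed but not which. The audience eventually reveals the answer, and by then it is out of date.

Nar et al. (2026) build a state of this kind from a dynamic Ising model, learn a policy on it offline, and test the policy under SIS contagion. Their Theorem 2 bounds regret against the best policy on their state. They point out that this comparator differs from the full-history optimum, which is their population target. They also suggest higher-order interactions and graph neural networks as richer states. We ask whether the guarantee can be extended to the full-history optimum, with their state or with these richer ones.

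The difficulty is that the models leave little room to hide information. The graph is known and undirected, an SIS node transmits at the same rate to all its neighbors, and the planner sees the reward every period. A lower bound must conceal the state of nodes that determine almost all of that reward.

Several lines of work are related. Merging states can be arbitrarily costly in an unrestricted Markov decision process (Singh et al., 1994), and is harmless when the merged states behave alike (Abel et al., 2016). Neither fact gives the cost for a specified contagion model. Loukas (2020) limits what graph neural networks of bounded depth can compute. Adaptivity gaps compare an optimal policy with one that observes nothing. The gap is $e/(e-1)$ for independent stochastic items under a matroid constraint (Asadpour and Nazerzadeh, 2016) and $2$ for submodular probing (Bradac et al., 2019). For influence maximization, see Peng and Chen (2019) and de Azevedo and Hennebelle (2026). The latter also run many copies of an instance in parallel, for a different purpose. Our lower bounds concern policies that do observe the network, through arbitrary local statistics and with unlimited memory.

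We show that the guarantee cannot be extended, and we quantify the obstruction. With uniform within-bin draws, the worst-case price of pooling under SIS dynamics lies between $(K-1)/(2K+14)$ and $(K-1)/(2K-1)$ of the population per period. Under the dynamic Ising model with $K\ge4$, it is the whole population. Both lower bounds persist for radii up to a small constant times the horizon. A radius much larger than the squared horizon makes the price negligible.

Our SIS upper bound adapts known ideas. It uses the representation of contagion as a union of cascades (Harris, 1978; Kempe et al., 2003) and the locally greedy argument of Fisher et al. (1978). Its closest precedents are the factor-$1/2$ guarantees of Rusmevichientong et al. (2020), obtained by backward recursion for reusable products, and of Udwani (2024), for actions with independent outcomes. Here the cascades are dependent, and the guarantee depends on $K$.

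Section 2 defines the problem and Section 3 builds the SIS example. Section 4 states the results. All proofs are in the appendix.

## 2 Framework and Problem Formulation

**Setting and timing.** We use the decision problem of Nar et al. An undirected graph on $N$ nodes is partitioned into nonempty bins $\mathcal B_1,\dots,\mathcal B_K$, with $K\ge2$. Node $i$ has bin $k(i)$ and neighbors $\mathcal N_i$. The graph, bins, dynamics and initial outcomes are given and known. In period $h=1,\dots,H$, the planner selects a bin $b_h$, and the treated node is

$$a_h\sim\mathrm{Unif}(\mathcal B_{b_h}).\tag{1}$$

Outcomes $y_{i,h}\in\{0,1\}$ are then realized, with $1$ denoting adoption. The welfare of a policy is

$$W(\pi)=\mathbb E^\pi\sum_{h=1}^H\frac1N\sum_{i=1}^N y_{i,h}.$$

**SIS dynamics.** Node $i$ has a churn rate $\delta_i\in[0,1]$ and a spread rate $q_i\in[0,1]$. A period has three steps, all with independent coins.

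1. Each adopter $i$ lapses with probability $\delta_i$.
2. Node $a_h$ adopts. It and the surviving adopters are called *active*.
3. Each active node $i$ transmits to each neighbor with probability $q_i$.

The adopters at the end of the period are the active nodes and the nodes they reached. A node with churn rate $1$ is therefore active only when treated.

**Dynamic Ising model.** Given the past and $a_h$, nodes adopt independently with probabilities $(1+e^{-\eta_{i,h}})^{-1}$. For $i\in\mathcal B_k$,

$$\eta_{i,h}=\beta_{0,k}+\beta_{1,k}\mathbf 1_{a_h=i}+\beta_{2,k}y_{i,h-1}+\beta_{3,k}\mathbf 1_{a_h\in\mathcal N_i}+\sum_{j\in\mathcal N_i}\gamma_{k,k(j)}y_{j,h-1}.\tag{2}$$

The *Q-Ising state* has two entries per bin. One is the bin average of $y_{i,h-1}$. The other is the bin average of the adoption probabilities from (2) with the treatment terms removed. This state can be computed from any coefficients, whatever the true dynamics.

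**Pooled policies.** Before period $h$, label each node by its bin, its SIS rates if it has any, all its past outcomes, and the periods in which it was treated. The *view* of node $i$ is the isomorphism class of the labeled subgraph induced by its radius-$R$ ball, rooted at $i$. Here $R\ge1$ is an integer. The *census* is the multiset of all $N$ views. Let $\Pi_R$ contain the policies, possibly randomized, that choose $b_h$ from $h$ and the census.

Let $\Pi_{\rm fix}$ contain the fixed sequences of bins, $\Pi_S$ the policies that use $h$ and the Q-Ising state, and $\Pi_Z$ all full-history policies. For every choice of bin-level coefficients,

$$\Pi_{\rm fix}\subseteq\Pi_S\subseteq\Pi_R\subseteq\Pi_Z.$$

The census also determines bin averages of interactions of any order within distance $R$. It determines every permutation-invariant readout of an $R$-layer message-passing network run on these labels. Since it determines all earlier censuses, policies with memory are included.

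Write $W^\star_{\rm fix},W^\star_S,W^\star_R,W^\star_Z$ for the four optimal values. The *price of pooling* is $(W_Z^\star-W_R^\star)/H$.

## 3 Construction

The SIS example has three stages. First, we build a small repair problem in which current information nearly doubles the reward. Second, we send its state to a large audience through a one-way channel with a long delay. Third, we surround it with identical copies that have no audience. The network starts with no adopters.

### 3.1 Stage 1: Switches

Fix $\rho\in(0,1)$ and $\lambda_1,\dots,\lambda_K>0$. Put $\Lambda=\sum_k\lambda_k$ and $w_k=\lambda_k/\Lambda$.

*Switch $k$* is a node with churn rate $\delta_k\in(0,1)$ and spread rate $1$. It is joined to a set of *controls* in bin $k$. These have churn rate $1$ and spread rate

$$q_k=1-e^{-\zeta_k},\qquad \zeta_k=\frac{\delta_k}{\rho\lambda_k(1+3\delta_k)}.\tag{3}$$

Controls will make up a fraction of about $\rho$ of each bin.

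In isolation, the switches evolve as follows. Let $x_{k,h}$ indicate adoption at the end of period $h$, and let $z_{k,h}$ indicate activity in that period. Then $x_{k,0}=0$ and

$$z_{k,h}=x_{k,h-1}s_{k,h},\qquad x_{k,h}=\max\{z_{k,h},\,c_{k,h}s'_{k,h}\},\qquad c_{k,h}=\chi_h\mathbf 1_{b_h=k}.\tag{4}$$

The *switch coins* $s_{k,h}$ and $s'_{k,h}$ are Bernoulli with means $1-\delta_k$ and $q_k$. The variable $\chi_h$ is Bernoulli with mean $\rho$ and indicates that a control was drawn. All these variables are independent.

The reward in this small problem is $\sum_kw_kz_{k,h}$. The *priority rule* treats the first bin whose switch is off, or bin $K$ if all are on. With suitable parameters it earns $1-O(1/K)$ per period. A planner with old information often treats switches that are already on, and earns at most about $1/2$.

### 3.2 Stage 2: One-Way Relays

An undirected path would carry adoption back to the switch. We use a tree in which every individual route is unlikely, but the direct routes are so numerous that one almost always succeeds.

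For integers $J\ge2$ and $m\ge2$, set

$$\varepsilon_0=m^{-2},\qquad n_1=m^{2J+1},\qquad n_2=mn_1.$$

The switch has $n_1$ children, forming level $1$. Each has $n_2$ children at level $2$, and each of those starts a path down to level $J$. These nodes form the *relay*, and its level-$J$ nodes are its *ends*. All relay nodes have churn rate $1-\varepsilon_0$. The spread rate is $1/n_2$ at level $1$ and is $1$ at the other levels.

For large $m$, with high probability, some end is active exactly when the switch was active $J$ periods earlier, and nothing returns to the switch.

### 3.3 Stage 3: Copies and the Audience

Take $L$ copies of the $K$ switches and their relays. Place every copy of switch $k$ and its relay in bin $k$. Add $n$ further nodes to each bin:

- $\rho n$ controls, joined in bin $k$ to all $L$ copies of switch $k$;
- $(1-\rho)n$ *audience* nodes, with churn rate $1$ and spread rate $0$.

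Split the whole audience into groups with proportions $w_1,\dots,w_K$. Join group $k$ to all ends of relay $k$ in copy 1. The bins have equal size.

For small $\rho$ and large $n$, the audience accounts for nearly all welfare. Locally, the switches of copy 1 look like those of every other copy. For large $L$, the census says almost nothing about them until their signal approaches the audience.

## 4 Theory

The first result gives the loss on these networks.

**Theorem 1 (Pooling can lose nearly half under SIS).** *For every $K\ge2$ there is a constant $C_K$ with the following property. For all $R\ge1$ and $H\ge C_KR$, there is an SIS network with $K$ equal bins and no initial adopters on which*

$$W_Z^\star\ge\frac{K+3}{K+7}\,H\qquad\text{and}\qquad W_R^\star\le\frac H2.$$

No SIS network is much worse, even for a planner who observes nothing.

**Theorem 2 (A fixed schedule keeps more than half).** *On every SIS network with $K$ bins and treatment rule (1), for every horizon and initial state,*

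$$W^\star_{\rm fix}\ge\frac K{2K-1}\,W_Z^\star.$$

Since $W_Z^\star\le H$, the two theorems give, for all $K\ge2$ and $R\ge1$,

$$\frac{K-1}{2K+14}\le\sup\frac{W_Z^\star-W_R^\star}H\le\sup\frac{W_Z^\star-W_S^\star}H\le\sup\frac{W_Z^\star-W^\star_{\rm fix}}H\le\frac{K-1}{2K-1}.$$

The suprema are over horizons and SIS instances with $K$ bins. All three equal $1/2-\Theta(1/K)$. Thus the worst-case guarantee of the entire census exceeds that of a fixed schedule by only $O(1/K)$.

Theorem 2 relies on the fact that one successful contact suffices for adoption. In the Ising model a node can require many adopting neighbors. This can amplify a modest informational advantage into the whole reward.

**Theorem 3 (Pooling can lose everything under the Ising model).** *For every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ with the following property. For all $K\ge4$, $R\ge1$ and $H\ge C_\varepsilon R$, there is a model of the form (2) with $K$ bins and no initial adopters on which*

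$$W_Z^\star\ge(1-\varepsilon)H\qquad\text{and}\qquad W_R^\star\le\varepsilon H.$$

*All its coefficients other than the intercepts are nonnegative.*

These losses do not shrink with more data. For every training panel, the deployed Q-Ising policy belongs to $\Pi_R$. This holds with true or estimated bin-level coefficients, with any learning algorithm, and for the vote over posterior draws. Its regret against the full-history optimum is therefore at least $\frac{K-1}{2K+14}H$ in Theorem 1 and $(1-2\varepsilon)H$ in Theorem 3. There is no conflict with the bound of Nar et al., whose comparator suffers the same loss.

The restriction on the radius cannot be dropped.

**Proposition 4 (A large radius suffices).** *Under either dynamics, with treatment rule (1), every instance satisfies*

$$\frac{W_Z^\star-W_R^\star}H\le\frac{26H^2}R.$$

The radius needed to guarantee a fixed small loss is therefore between order $H$ and order $H^2$, independently of $N$.

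**Remark 1 (What the examples use).** The good policy reads only $K$ nodes in Theorem 1 and two nodes in Theorem 3. A low-dimensional state would thus achieve the stated lower bounds on $W_Z^\star$. The loss comes from averaging over nodes that are locally alike but differ in downstream value. States that use node identifiers, node-specific coefficients or global covariates fall outside $\Pi_R$.

**Remark 2 (The seeding rule).** Rule (1) is the one used in the theory of Nar et al. Their simulator instead draws among the bin's nodes that are susceptible after churn. Theorem 1 holds under both rules, as its proof shows. Theorem 2 and Proposition 4 are proved only for (1).

## 5 Conclusion

A regret bound against the best pooled policy does not in general extend to the full-history optimum. With uniform within-bin draws, the missing term is at worst $(1/2-\Theta(1/K))H$ under SIS dynamics. It can approach $H$ under the dynamic Ising model with four bins. Richer anonymous local features do not remove it unless their radius is at least of the order of the horizon. The examples suggest weighting nodes by their downstream value before averaging.

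The constructions are worst cases with very large degrees, and they do not estimate the loss on village networks. We leave open the price of pooling at bounded degree, the exact coefficient of $1/K$, and whether a radius linear in $H$ suffices.

## References

Abel, D., Hershkowitz, D. E., and Littman, M. L. (2016). Near optimal behavior via approximate state abstraction. *ICML*.

Asadpour, A. and Nazerzadeh, H. (2016). Maximizing stochastic monotone submodular functions. *Management Science*, 62(8).

Bradac, D., Singla, S., and Zuzic, G. (2019). (Near) optimal adaptivity gaps for stochastic multi-value probing. *APPROX/RANDOM*.

de Azevedo, G. and Hennebelle, U. (2026). Adaptivity gaps for influence maximization: Percolation and depletion. arXiv:2611.39973.

Fisher, M. L., Nemhauser, G. L., and Wolsey, L. A. (1978). An analysis of approximations for maximizing submodular set functions II. *Mathematical Programming Study*, 8.

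Harris, T. E. (1978). Additive set-valued Markov processes and graphical methods. *Annals of Probability*, 6(3).

Kempe, D., Kleinberg, J., and Tardos, É. (2003). Maximizing the spread of influence through a social network. *KDD*.

Loukas, A. (2020). What graph neural networks cannot learn: Depth vs width. *ICLR*.

Nar, B., Li, J., Ročková, V., and Toulis, P. (2026). Dynamic treatment on networks. arXiv:2605.06564.

Peng, B. and Chen, W. (2019). Adaptive influence maximization with myopic feedback. *NeurIPS*. arXiv:1905.11663.

Rusmevichientong, P., Sumida, M., and Topaloglu, H. (2020). Dynamic assortment optimization for reusable products with random usage durations. *Management Science*, 66(7).

Singh, S. P., Jaakkola, T., and Jordan, M. I. (1994). Learning without state-estimation in partially observable Markovian decision processes. *ICML*.

Udwani, R. (2024). Optimality of non-adaptive algorithms in online submodular welfare maximization with stochastic outcomes. arXiv:2403.18059.

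## Appendix A: Lower Bounds

### A.1 Notation Setup

Both examples consist of $L$ copies of one graph, together with *outside nodes* of three kinds.

- Each *control* is joined to the same nodes in every copy. These nodes are *inputs*.
- Each *audience* node is joined only to nodes of copy 1. These nodes are *outputs*.
- *Idle* nodes are isolated.

There are no other edges. Corresponding nodes of different copies have the same bin and rates. Let $F$ be the set of nodes of copy 1 within distance $2R$ of an output, measured inside that copy. We require that $F$ contain no input.

**The clean process.** The *clean process* draws $a_h$ uniformly from the outside nodes of the chosen bin. If the copies occupy at most a fraction $f$ of every bin, then under any policy the clean and true processes can be coupled to agree with probability at least $1-Hf$.

In both examples, the coins of the copies form i.i.d. variables $\Xi^1,\dots,\Xi^L$, independent of the within-bin draws. They take values in a finite set $\mathcal X$ that depends on neither $L$ nor the number of outside nodes. Let $\mu$ be their law and $\widehat\mu$ their empirical distribution. We will check that, in the clean process and given $a_{1:h}$, the outcomes through period $h$ have three properties:

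- **(C1)** Those of copy $\ell$ are a function of $\Xi^\ell$, the same function for every $\ell$.
- **(C2)** Those of the audience are a function of $\Xi^1$.
- **(C3)** Those of the controls and idle nodes are a function of $\widehat\mu$ and further independent randomness.

Call a policy *remote* if it uses only the past treated nodes, the past outcomes on $F$ and the audience, and an independent random seed.

### A.2 Auxiliary Lemmas

**Lemma 5 (Hiding one copy).** *Assume (C1)–(C3). For every $\pi\in\Pi_R$ there is a remote policy whose law of $(a_{1:H},\Xi^1)$ in the clean process is within total variation distance $\frac12\sqrt{|\mathcal X|/L}$ of that under $\pi$.*

*Proof.* Delete the audience. Permuting the copies is an automorphism of the remaining graph. Its census is therefore determined by the multiset of labeled copies and the labels of the controls and idle nodes.

Restoring the audience affects only the views of nodes within distance $R$ of it. Before and after restoration, these views lie inside the union of $F$ and the audience, because $F$ contains no input. By (C1) and (C3), the full census is a function of $\widehat\mu$, independent randomness, and the observations of a remote policy.

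Thus $\pi$ acts as a remote policy whose seed includes $\widehat\mu$, except that $\widehat\mu$ is not independent of $\Xi^1$. By exchangeability, the conditional law of $\Xi^1$ given $\widehat\mu$ is $\widehat\mu$. The distance between their joint law and the product of their marginals is

$$\mathbb E\|\widehat\mu-\mu\|_{\rm TV}\le\frac12\sum_{\xi\in\mathcal X}\sqrt{\frac{\mu(\xi)}L}\le\frac12\sqrt{\frac{|\mathcal X|}L}.$$

Replace $\widehat\mu$ in the policy by an independent copy, defining the action arbitrarily on inconsistent inputs. The resulting policy is remote. By (C1) and (C2), under both policies $(a_{1:H},\Xi^1)$ is the same function of the seed, $\Xi^1$ and the independent draws. The bound follows. ∎

For the next two lemmas, define

$$p_0=1,\qquad p_k=\frac{p_{k-1}^2}{p_{k-1}+\lambda_k}.\tag{5}$$

**Lemma 6 (Priority rule).** *Fix $\rho$, the $\lambda_k$, and $\epsilon>0$. There are $\delta_1,\dots,\delta_K$ for which the priority rule in (4) satisfies*

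$$\lim_{h\to\infty}\mathbb E\sum_kw_kz_{k,h}>\frac{1-p_K}\Lambda-\epsilon.$$

*Proof.* For each $k$, the first $k$ switches form a Markov chain that is unaffected by the others. From every state it moves to the all-off state with positive probability, so it converges to a unique stationary law. Under this law, let $\bar x_k$ be the probability that switch $k$ is on. Let $P_k$ be the probability that the first $k$ are all on, with $P_0=1$.

Fix $\delta_1,\dots,\delta_{k-1}$ and work with the stationary chain. Let $A_t$ indicate that the first $k-1$ switches are on at time $t$. Switch $k$ changes in any period with probability at most $\delta_k+q_k$. Comparing $\mathbb E[A_tx_{k,t}]$ with $\mathbb E[A_tx_{k,0}]$ gives

$$|P_k-P_{k-1}\bar x_k|\le t(\delta_k+q_k)+\max_v\big|\mathbb E[A_t\mid (x_{1,0},\dots,x_{k-1,0})=v]-P_{k-1}\big|.$$

The last term does not depend on $\delta_k$ and tends to zero as $t\to\infty$. Hence $P_k-P_{k-1}\bar x_k\to0$ as $\delta_k\to0$.

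The stationary probability that switch $k$ turns on is $\rho q_k(P_{k-1}-P_k)$. The probability that it turns off lies between $\delta_k(1-q_k)\bar x_k$ and $\delta_k\bar x_k$. These two probabilities are equal, and $\rho q_k/\delta_k\to1/\lambda_k$ by (3). Thus $\lambda_k\bar x_k=P_{k-1}-P_k+o(1)$, which yields

$$\bar x_k\to\frac{P_{k-1}}{P_{k-1}+\lambda_k},\qquad P_k\to\frac{P_{k-1}^2}{P_{k-1}+\lambda_k}.$$

These limits are continuous in $P_{k-1}$. Choosing $\delta_1,\delta_2,\dots$ successively small makes every $\lambda_k(1-\delta_k)\bar x_k$ as close to $p_{k-1}-p_k$ as desired. Since $\mathbb Ez_{k,h}\to(1-\delta_k)\bar x_k$, summing over $k$ proves the lemma. ∎

**Lemma 7 (Weights).** *For every $K\ge2$ there are rational $\lambda_k>0$ with*

$$\Lambda>1\qquad\text{and}\qquad\frac{1-p_K}\Lambda>\frac{K+3}{K+7}.$$

*Proof.* For $\alpha\ge2$, put $D=(\alpha+K)(\alpha+K+1)$. Writing $j=\alpha+K-k$, the values

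$$p_k=\frac{j(j+1)}D,\qquad\lambda_k=\frac{2(j+1)(j+2)}{jD}=p_{k-1}-p_k+\frac{4+4/j}D$$

satisfy (5). With $\Sigma=\sum_{i=0}^{K-1}(\alpha+i)^{-1}\le K/\alpha$, we obtain

$$\Lambda=1+\frac{4K+4\Sigma-\alpha(\alpha+1)}D.$$

The numerator is positive at $\alpha=2$ and decreases strictly to $-\infty$. Let $\alpha_0>2$ be its root. At $\alpha_0$ we have $\Lambda=1$ and

$$\frac{1-p_K}{p_K}=\frac{K(K+2\alpha_0+1)}{4K+4\Sigma}\ge\frac{K+2\alpha_0+1}{4(1+1/\alpha_0)}>\frac{K+3}4.$$

The last inequality is equivalent to $2\alpha_0(\alpha_0-1)>K+3$. It holds because

$$2\alpha_0(\alpha_0-1)\ge\tfrac23\alpha_0(\alpha_0+1)>\tfrac83K>K+3.$$

So $1-p_K>(K+3)/(K+7)$ at $\alpha_0$. A rational $\alpha$ slightly below $\alpha_0$ gives both claims. ∎

**Lemma 8 (Delayed information).** *Let $1\le T\le H$. In (4), suppose each $b_h$ is a function of the switch coins from periods at most $h-T$ and of a variable $U$. Suppose $(U,\chi_1,\dots,\chi_H)$ is independent of all switch coins. Then*

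$$\frac1H\,\mathbb E\sum_{h=1}^H\sum_kw_kx_{k,h}\le\frac{1+\Lambda}{4\Lambda}+\frac{2C_0}T,\qquad C_0=\max_k\frac{\log(1/\delta_k)}{\delta_k}.$$

*Proof.* Consider a block of at most $T$ periods beginning at $t+1$. Condition on $U$, all the $\chi_h$, and the switch coins through period $t$. This fixes $x_{k,t}$ and every $c_{k,h}$ in the block. The block's switch coins keep their original law.

Fix $k$ and drop it from the notation. The conditional means $u_h$ of $x_h$ satisfy

$$1-u_h=\big(1-(1-\delta)u_{h-1}\big)e^{-\zeta c_h}>0.$$

Put $\phi_h=-\log(1-(1-\delta)u_h)$, which lies in $[0,\log(1/\delta)]$. Then

$$\log\Big(1+\frac{\delta u_h}{1-u_h}\Big)=\zeta c_h+\phi_{h-1}-\phi_h.$$

Since $(2u-1)^2\ge0$, we have $u/(1-u)\ge\max\{4u-1,0\}$. Also $\log(1+\delta v)\ge\delta v/(1+3\delta)$ for $0\le v\le3$. The left side is therefore at least $\delta(4u_h-1)/(1+3\delta)$. Summing over the block and using (3) gives

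$$\sum_hu_h\le\frac14\sum_h\Big(1+\frac{c_h}{\rho\lambda}\Big)+C_0.$$

Restore $k$, multiply by $w_k$, sum over $k$, and take expectations. We have

$$\mathbb E\sum_k\frac{w_kc_{k,h}}{\rho\lambda_k}=\frac{\mathbb E\chi_h}{\rho\Lambda}=\frac1\Lambda.$$

Adding the bounds for the $\lceil H/T\rceil\le2H/T$ blocks finishes the proof. ∎

**Lemma 9 (One-way relay).** *Suppose a relay starts with no adopters, is never treated, and receives transmissions only from its switch. There is an event, determined by the relay's own coins and of probability at least*

$$1-H\Big(\frac{1+3^J}m+e^{-m/2}\Big),$$

*on which the following hold through period $H$. The relay never transmits to the switch. Some end is active in period $h$ if and only if $h>J$ and the switch was active in period $h-J$.*

*Proof.* Draw every survival and transmission coin in advance. A *chain of length $r$ from time $t$* is a sequence of relay nodes $i_1,\dots,i_r$ such that:

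- $i_1$ is at level $1$;
- the survival coin of $i_s$ succeeds in period $t+s$, for each $s\le r$;
- for $s<r$, either $i_{s+1}=i_s$, or the transmission coin from $i_s$ to its neighbor $i_{s+1}$ succeeds in period $t+s$.

A relay node is active in period $h$ exactly when it ends a chain of length $h-t$ from some time $t<h$ at which the switch was active. We exclude three events.

First, some transmission coin from level $1$ to the switch may succeed. This has probability at most $Hn_1/n_2=H/m$.

Second, there may be a chain of length $J+1$. From any relay node, the expected number of available next relay nodes, including itself, is at most $3$. The coins along a chain are distinct. The expected number of such chains is therefore at most $Hn_1\varepsilon_0^{J+1}3^J=H3^J/m$.

Third, for some $t\le H-J$, no chain of length $J$ from time $t$ may reach an end. For fixed $t$, a given level-$1$ node starts such a chain with probability

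$$\varepsilon_0\Big[1-\big(1-\varepsilon_0^{J-1}/n_2\big)^{n_2}\Big]\ge\varepsilon_0^J/2.$$

These events are independent across the $n_1$ branches, and $n_1\varepsilon_0^J=m$. So the third event has probability at most $He^{-m/2}$.

A chain needs length at least $J$ to reach an end. Outside the three events, no longer chain exists, and a chain of length $J$ reaches an end from every time $t\le H-J$. Both claims follow. ∎

### A.3 Proof of Theorem 1

**Parameters.** Take the weights of Lemma 7. Choose $\epsilon>0$ with

$$\frac{1-p_K}\Lambda\ge\frac{K+3}{K+7}+4\epsilon,\qquad\frac{1+\Lambda}{4\Lambda}\le\frac12-4\epsilon.$$

Fix a rational $\rho\in(0,\epsilon]$, and take the churn rates of Lemma 6. Choose an integer $T\ge2$ with $2C_0/T\le\epsilon$. All these choices depend only on $K$. Put $J=T+2R$ and

$$S=\frac1H\sum_{h=1}^{H-J}\sum_kw_kz_{k,h}\in[0,1].$$

Since $J\le(T+2)R$, there is $C_K$ such that $H\ge C_KR$ implies $H>J$ and, under the priority rule in (4),

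$$\mathbb ES\ge\frac{1-p_K}\Lambda-2\epsilon.\tag{6}$$

Fix such an $H$ and build the network of Section 3. Below, $o(1)$ denotes an error that becomes arbitrarily small, uniformly over policies, when we choose $m$, then $L$, then $n$ large. We take $n$ so that all group sizes are integers.

**Reduction to the switches.** As $n$ grows, the copies occupy a vanishing fraction of each bin. Passing to the clean process therefore changes $W/H$ by $o(1)$. This also holds when the treated node is drawn among susceptible nodes, because every outside node has churn rate $1$ and is always eligible.

In the clean process a control is drawn with probability $\rho$, and at most one control is active. One coin per switch and period therefore describes all transmissions from controls. Let $\Xi^\ell$ consist of the switch coins and relay coins of copy $\ell$.

The audience never transmits, so (C1) holds. An untreated audience node adopts exactly when an adjacent end is active, which gives (C2). An untreated control adopts exactly when one of its switches is active, which gives (C3). The set $F$ consists of the relay levels $T,\dots,J$ of copy 1, so it contains no switch.

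Define $x$, $z$ and $S$ by (4), using the realized treatments and the switch coins of copy 1. The events of Lemma 9 hold for all $K$ relays of that copy with probability $1-o(1)$. On these events its switches follow (4). Moreover, each untreated node of audience group $k$ has outcome $z_{k,h-J}$ in period $h$, read as zero for $h\le J$. Nodes outside the audience make up a fraction $\rho+o(1)$ of the network. Hence, for every policy,

$$\big|W(\pi)/H-\mathbb E^\pi S\big|\le\rho+o(1),\tag{7}$$

where the expectation is in the clean process.

**The full-history policy.** Apply the priority rule to the switches of copy 1. On the relay events it takes the same actions as the priority rule in (4). By (6) and (7),

$$\frac{W_Z^\star}H\ge\frac{1-p_K}\Lambda-3\epsilon-o(1).$$

**Pooled policies.** The variable $S$ is a function of $(a_{1:H},\Xi^1)$. By Lemma 5, it suffices up to $o(1)$ to bound its mean under remote policies.

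The outcome of a level-$j$ node in period $t$ depends on its switch only through the switch's activity up to period $t-j+1$. Before period $h$, a remote policy sees only levels $j\ge T$ and the audience. Given the past treatments and the relay coins, these observations involve only switch coins from periods at most $h-T$. By induction on $h$, the action $b_h$ is a function of those switch coins, the seed, the relay coins and the within-bin draws.

Lemma 8 therefore applies. Since $z_{k,h}\le x_{k,h}$, inequality (7) gives

$$\frac{W_R^\star}H\le\frac{1+\Lambda}{4\Lambda}+2\epsilon+o(1).$$

Making both $o(1)$ errors smaller than $\epsilon$ proves the theorem. ∎

### A.4 Proof of Theorem 3

**The network.** Choose a rational $\rho\in(0,\varepsilon/8]$ and an integer $T$ with $e^{-\rho^2T/128}\le\varepsilon/4$. Put $J=T+2R$. Choose $C_\varepsilon$ so that $H\ge C_\varepsilon R$ implies $(J+2)/H\le\varepsilon/4$. Fix a noninteger $\tau\in[9\rho T/16,\,11\rho T/16]$.

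A copy has two parts, indexed by $b\in\{1,2\}$. Part $b$ has one *coin node* in bin 3 and a complete 4-ary tree of *gates* in bin 4. Number the levels from $0$ at the leaves to $J$ at the root. Join every leaf to the coin node of its part.

Take $L$ copies. Each of bins 1 and 2 has $\rho n$ controls and $(1-\rho)n$ audience nodes. Join the controls of bin $b$ to the leaves of part $b$ in every copy. In each tree of copy 1, select one output at each level $2R+1,\dots,J$. Join every audience node to all $2T$ outputs.

Add $\rho n$ idle nodes to each of bins 3 and 4. Any further bins are single idle nodes. The set $F$ contains no leaf and no coin node.

Let $d_{i,k}$ count the neighbors of $i$ in bin $k$ that adopted in the previous period. For $\kappa>0$, set

$$\eta_{i,h}=\begin{cases}\kappa\,(d_{i,4}-\tau),&i\in\mathcal B_1\cup\mathcal B_2,\\[2pt] \kappa\,\big(d_{i,4}+2d_{i,3}+2\cdot\mathbf 1_{a_h\in\mathcal N_i}-\tfrac72\big),&i\in\mathcal B_4,\\[2pt] 0,&\text{otherwise.}\end{cases}$$

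This has the form (2), and only intercepts are negative.

In bins 1, 2 and 4, the ratio $|\eta_{i,h}|/\kappa$ is bounded away from zero. For a fixed network and large $\kappa$, a union bound shows that all these nodes follow the sign of $\eta_{i,h}$ in all periods with probability $1-o(1)$, uniformly over policies. We may therefore analyze the clean process with these threshold rules. Errors $o(1)$ now refer to choosing $L$, then $n$, then $\kappa$ large.

**The dynamics.** Let $\xi^b_h$ be the outcome of coin node $b$ in a given copy. For $h\ge1$ these are independent fair bits. Put

$$g_h^b=\xi_{h-1}^b\,\mathbf 1\{a_h\text{ is a control of bin }b\},$$

with $g_h^b=0$ for $h\le0$.

A leaf receives at most $1$ from its parent. It exceeds the threshold $7/2$ exactly when both its coin node and the treatment contribute. A higher gate whose four children adopted receives at least $4$. If none of them adopted, it receives at most $3$, even when an adjacent audience node is treated. By induction, every level-$j$ gate of part $b$ has outcome $g^b_{h-j}$ in period $h$.

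Conditions (C1)–(C3) follow, with $\Xi^\ell$ the coin-node outcomes of copy $\ell$. Write $g_h=g_h^1+g_h^2\in\{0,1\}$ for copy 1. The audience adopts in period $h$ exactly when

$$\sum_{j=2R+1}^Jg_{h-1-j}>\tau.\tag{8}$$

The nodes outside the audience make up a fraction at most $2\rho+o(1)\le\varepsilon/4+o(1)$ of the network.

**The full-history policy.** Treat bin 1 if $\xi^1_{h-1}=1$ in copy 1, and bin 2 otherwise. The variables $g_h$ for $h\ge2$ are then independent Bernoulli with mean $3\rho/4$. By Hoeffding's inequality, (8) fails with probability at most $e^{-\rho^2T/128}$ for each $h\ge J+3$. Thus $W_Z^\star/H\ge1-3\varepsilon/4-o(1)$.

**Pooled policies.** By Lemma 5, it suffices up to $o(1)$ to bound audience adoption under a remote policy. Let $\mathcal G_h$ be generated by its seed, the within-bin draws through period $h$, and the coin nodes of copy 1 through period $h-1$.

Then $g_h$ is $\mathcal G_h$-measurable. The action $b_h$ is $\mathcal G_{h-1}$-measurable, because the observed gates and audience do not yet depend on the coins of period $h-1$. Those coins and the draw in period $h$ are independent of each other and of $\mathcal G_{h-1}$. Hence

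$$\mathbb P(g_h=1\mid\mathcal G_{h-1})\le\rho/2.$$

By the Azuma–Hoeffding inequality, (8) holds with probability at most $\exp(-2(\rho T/16)^2/T)\le\varepsilon/4$. Thus $W_R^\star/H\le\varepsilon/2+o(1)$. Making both errors smaller than $\varepsilon/4$ finishes the proof. ∎

## Appendix B: Upper Bounds

### B.1 Proof of Theorem 2

For every period, draw in advance all survival coins, all transmission coins, and one uniform node from each bin. Let $C_h(b)$ be the set of pairs $(i,t)$ with $y_{i,t}=1$ when the network starts empty and its only treatment is bin $b$ in period $h$. Let $C_{\rm init}$ be the corresponding set for the given initial state and no treatment.

With the coins fixed, an SIS update preserves unions. Under any policy, the set of adopting pairs is therefore

$$C_{\rm init}\cup\bigcup_{h=1}^HC_h(b_h),$$

and its expected size is $NW(\pi)$. The set $C_h(b)$ uses only randomness from periods $h,\dots,H$. The action $b_h$ is independent of that randomness.

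Let $b_h^\star$ be the actions of an optimal full-history policy. Put $\nu_h(b)=\mathbb P(b_h^\star=b)$ and $c=1-1/K$. We choose a schedule $g_H,g_{H-1},\dots,g_1$ backward in time. Given the later choices, define

$$G_{h+1}=\bigcup_{t>h}C_t(g_t),\qquad\Delta_h(b)=\mathbb E\,|C_h(b)\setminus G_{h+1}|.$$

Let $g_h$ maximize $(c+\nu_h(b))\Delta_h(b)$, and call the maximum $M_h$. By concavity of $v\mapsto v/(c+v)$,

$$\sum_b\nu_h(b)\Delta_h(b)\le M_h\sum_b\frac{\nu_h(b)}{c+\nu_h(b)}\le M_h\,\frac{K\cdot(1/K)}{c+1/K}=M_h.$$

Subtracting $\nu_h(g_h)\Delta_h(g_h)$ from both sides gives

$$\sum_{b\ne g_h}\nu_h(b)\Delta_h(b)\le c\,\Delta_h(g_h).\tag{9}$$

With $G_1=\bigcup_hC_h(g_h)$, every realization satisfies

$$\Big|C_{\rm init}\cup\bigcup_hC_h(b_h^\star)\Big|\le|C_{\rm init}\cup G_1|+\sum_h\mathbf 1_{b_h^\star\ne g_h}\,|C_h(b_h^\star)\setminus G_{h+1}|.$$

The action $b_h^\star$ is independent of the sets $C_h(b)\setminus G_{h+1}$. Taking expectations and applying (9) yields

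$$NW_Z^\star\le NW(g)+c\sum_h\Delta_h(g_h)=NW(g)+c\,\mathbb E|G_1|\le\Big(2-\frac1K\Big)NW(g).\qquad∎$$

### B.2 Proof of Proposition 4

Put $\epsilon=13H^2/R$. We may assume $\epsilon\le1$. Call a node *heavy* if its radius-$H$ ball contains at least $\epsilon N/H$ nodes. For $0\le h\le H$, let $V_h$ be the set of nodes within distance $2H-h$ of a heavy node.

**Only $V_H$ matters.** In either model, with the coins fixed, a treatment can change outcomes only within distance $H$. Outside $V_H$, outcomes can therefore differ from those of the untreated process only in at most $H$ balls around nodes that are not heavy. These balls contain at most $\epsilon N$ nodes in total. The welfare earned outside $V_H$ is thus within $\epsilon H$ of a constant that does not depend on the policy. A policy that maximizes the welfare earned on $V_H$ loses at most $2\epsilon H$ overall.

The law of the period-$h$ outcomes on $V_h$ depends only on $b_h$ and the previous outcomes on $V_{h-1}$. This defines a Markov decision process for the welfare on $V_H$. It is invariant under the automorphisms of the induced graph on $V_0$ that preserve bins, rates and heavy nodes. By backward induction, its optimal action values are invariant too. Choosing the smallest optimal bin gives a policy that depends only on the isomorphism class of this labeled graph, with its heavy nodes marked.

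**The census determines that class.** Take a maximal set of heavy nodes at pairwise distances greater than $2H$, and call them centers. Their radius-$H$ balls are disjoint, so there are at most $H/\epsilon$ centers.

Assign each node of $V_0$ to a center within distance $4H$. Adjacent nodes have centers at distance at most $8H+1$. Hence two nodes in the same component of the graph on $V_0$ are at distance, in the full network, at most

$$d=\lfloor(8H+1)H/\epsilon\rfloor.$$

Whether a node is heavy, and whether it lies in $V_0$, can both be read from its radius-$3H$ ball. Moreover,

$$d+3H+1\le13H^2/\epsilon=R.$$

The view of a node therefore determines whether it lies in $V_0$ and, if so, its entire labeled and marked component. Dividing the number of nodes with each component type by the size of that type gives the number of such components. So the census determines the required isomorphism class.

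The policy above thus belongs to $\Pi_R$, and $(W_Z^\star-W_R^\star)/H\le2\epsilon=26H^2/R$. ∎
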